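\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sW}{\mathsf{W}}

\begin{document}
\title{Multilevel Stochastic ADMM for Nonconvex Optimization:\\ Optimal Complexity for Every Modulus of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic alternating direction method of multipliers (ADMM) for nonconvex problems whose sample gradients need not be Lipschitz continuous. Only the mean loss is assumed smooth, and the gradient noise may have any mean-square modulus of continuity $\omega$. We propose a multilevel ADMM that finds an $\epsilon$-stationary point in $O(1/\epsilon)$ expected iterations, with a constant independent of the sample size and the noise. Its gradient complexity is governed by the square of a truncated integral $\int\omega(r)r^{-3/2}dr$. For every $\omega$, we prove a matching lower bound, up to a universal constant, for all randomized algorithms. Both bounds cover finite sums and expectations. In particular, the complexity $O(\epsilon^{-3/2})$ known for Lipschitz sample gradients persists for every H\"older exponent $\nu>1/2$. The optimal complexity is $\Theta(\epsilon^{-2+\nu})$ for $\nu<1/2$, and $\Theta(\epsilon^{-3/2}\log^2(1/\epsilon))$ for $\nu=1/2$, the exponent that arises from losses with kinks.
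\end{abstract}

\section{Introduction}
Variance reduction rests on one observation: the gradients of a sample at two nearby points have nearly the same noise. Recursive estimators such as SARAH \citep{nguyen}, SPIDER \citep{fang} and PAGE \citep{page} express this as a Lipschitz condition. With it, SPIDER and PAGE find a point with $\E\|\nabla f\|^2\le\epsilon$ using $O(n+\sqrt n/\epsilon)$ sample gradients for a sum of $n$ functions, and $O(\epsilon^{-3/2})$ for an expectation. \citet{tyurin} showed that the factor $\sqrt n$ need only multiply the Lipschitz constant of the centered noise. These orders are optimal \citep{fang,arjevani}, and \citet{peng} recently proved the finite-sum lower bound with every component smooth. If only the variance is bounded, the optimal order is $\epsilon^{-2}$ \citep{arjevani}.

Structured models, such as graph-guided regularization, lead to the problem
\begin{equation}\label{eq:P}
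\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c,\qquad f(x)=\E_\xi F(x,\xi),
\end{equation}
where $f$ is smooth, $g$ is nonsmooth, and both may be nonconvex. For finite sums, \citet{hcl} combined ADMM with the SVRG, SAG and SAGA estimators; see also \citet{zheng}. Their main theorems give $O(1/\epsilon)$ iterations when $A$ has full row rank and every component has a Lipschitz gradient. The SPIDER-ADMM of \citet{hch} uses $O(n+\sqrt n/\epsilon)$ or $O(\epsilon^{-3/2})$ sample gradients for convex $g$. Recursive estimators with nonconvex $g$ were studied by \citet{bian} and \citet{zeng}. Without variance reduction, mini-batch ADMM uses $O(\epsilon^{-2})$ sample gradients \citep{hc}.

Many problems lie between Lipschitz noise and merely bounded noise. If the loss has kinks and the data have a density, then $f$ can be smooth although the sample gradients are discontinuous. Rounding the kinks restores the Lipschitz condition, but with a large constant. We therefore assume only that $\nabla f$ is $L$-Lipschitz and that the noise $e(x,\xi)=\nabla F(x,\xi)-\nabla f(x)$ satisfies
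\begin{equation}\label{eq:noise}
\E e(x,\xi)=0,\qquad \E\|e(x,\xi)\|^2\le\sigma^2,\qquad \E\|e(x,\xi)-e(x',\xi)\|^2\le\omega(\|x-x'\|)^2 .
\end{equation}
Here $\omega$ is a \emph{modulus}: it is positive and nondecreasing on $(0,\infty)$, $\omega(r)/r$ is nonincreasing, and $\omega(0)=0$. A jump at $0$ is allowed. We write $n<\infty$ for a finite sum, where $\xi$ is uniform on $\{1,\dots,n\}$, and $n=\infty$ for a general expectation. If $n<\infty$, we allow $\sigma=\infty$.

Let $\Delta$ bound the initial objective gap, and put
\begin{gather}
N_0=\min\{n,\sigma^2/\epsilon\},\qquad r_0=\sqrt\epsilon/L,\qquad \bar\omega(r)=\min\{\omega(r),\sqrt{N_0\epsilon}\},\nonumber\\
\cI=\int_{r_0}^\infty\frac{\bar\omega(r)}{r^{3/2}}\,dr,\qquad
\cN=N_0+\frac{L\Delta}{\epsilon}+\frac{\Delta\,\cI^2}{\epsilon^{3/2}} .\label{eq:N}
\end{gather}
The contributions of this paper are the following.
\begin{itemize}
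\item[1)] We propose a multilevel ADMM (ML-ADMM) that keeps the $O(1/\epsilon)$ iteration bound of \citet{hcl} without smoothness of the samples. It uses $O(\cN)$ sample gradients. The constant in the latter bound is universal; in particular, it does not depend on $A$ or $B$ (Theorem~\ref{thm:up}).
\item[2)] For every $\omega$, $n$ and $\sigma$, we prove that every randomized algorithm needs $\Omega(\cN)$ oracle calls (Theorem~\ref{thm:low}).
\item[3)] For H\"older moduli we obtain a transition at exponent $1/2$, together with the exact logarithmic factor there (Table~\ref{tab}).
\end{itemize}
For a linear modulus, $\cN$ has the known order, which cannot be improved. The gain comes from moduli that grow more slowly, and it can be arbitrarily large even when all samples are smooth (Section~\ref{sec:ex}). To our knowledge, the characterization \eqref{eq:N} is also new for unconstrained problems.

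\begin{table}[ht]
\centering
\caption{Sample gradients needed for problem \eqref{eq:P} with $n=\infty$ and $\omega(r)=Hr^\nu$, as $\epsilon\to0$.}\label{tab}
\begin{tabular}{|c|c|c|}\hline
Exponent & Earlier ADMM rate & This paper\\\hline
$\nu=1$ & $O(\epsilon^{-3/2})$, SPIDER-ADMM & $\Theta(\epsilon^{-3/2})$\\
$1/2<\nu<1$ & $O(\epsilon^{-2})$, mini-batch ADMM & $\Theta(\epsilon^{-3/2})$\\
$\nu=1/2$ & $O(\epsilon^{-2})$, mini-batch ADMM & $\Theta(\epsilon^{-3/2}\log^2(1/\epsilon))$\\
$0\le\nu<1/2$ & $O(\epsilon^{-2})$, mini-batch ADMM & $\Theta(\epsilon^{-2+\nu})$\\\hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Nested estimators are due to \citet{snvrg}, and binary-tree versions appear in \citet{asi} and \citet{arora}. Our batch sizes follow the multilevel Monte Carlo allocation of \citet{giles}, whose cost bound has the same three regimes. A related threshold occurs in parametric integration \citep{heinrich}. Reusing one gradient for several inner steps is the sliding idea of \citet{lan}, and bounding multiplier changes by primal changes is standard in nonconvex ADMM \citep{lipong}. The lower bound uses a chain of random hidden vectors, as in \citet{carmon}, and hides vectors under dense noise, as in \citet{peng}. Its new parts are a construction that hides vectors at all length scales at once, and Lemma~\ref{lem:info}, which shows that the costs of the different scales add up.

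\subsection{Organization}
Section 2 presents ML-ADMM and bounds its variance. Section 3 gives the upper and lower complexity bounds. Section 4 evaluates them in examples, and Section 5 concludes. The proofs are in the appendices.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\partial g$ for the limiting subdifferential, and $\sigma_A$ for the least eigenvalue of $AA^T$. If $F(\cdot,\xi)$ is not differentiable, $\nabla F$ denotes any measurable vector field satisfying \eqref{eq:noise}. The letter $C$ denotes a universal constant that may change from line to line, and $\asymp$ means equality up to constant factors.

\section{Multilevel Stochastic ADMM for Nonconvex Optimization}
Problem \eqref{eq:P} has the augmented Lagrangian
\[
\cL_\rho(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\tfrac\rho2\|Ax+By-c\|^2 .
\]
Epoch $s$ of our method starts at a point $\tx^s$ and computes an estimate $v_s$ of $\nabla f(\tx^s)$. Let $\hat\cL_s$ be $\cL_\rho$ with $f$ replaced by
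\[
\hat f_s(x)=f(\tx^s)+\langle v_s,x-\tx^s\rangle+\tfrac\eta2\|x-\tx^s\|^2 .
\]
The epoch runs ADMM on this model until two computable residuals are small; see Algorithm~\ref{alg}. The $x$-step solves a linear system with the fixed matrix $\eta I+\rho A^TA$. The constant $f(\tx^s)$ is never needed.

\begin{algorithm}[ht]
\caption{ML-ADMM for Nonconvex Optimization}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $S,\eta,\rho,\epsilon$, and $(\tx^0,\ty^0)$ with $A\tx^0+B\ty^0=c$.
\FOR{$s=0,\dots,S-1$}
\STATE Compute $v_s$ as in Section~\ref{sec:est}. If $s=0$, set $\tl^0=(AA^T)^{-1}Av_0$.
\STATE $(x_0,y_0,\lambda_0)=(\tx^s,\ty^s,\tl^s)$ and $t=0$.
\REPEAT
\STATE $y_{t+1}\in\arg\min_y\hat\cL_s(x_t,y,\lambda_t)$;
\STATE $x_{t+1}=\arg\min_x\hat\cL_s(x,y_{t+1},\lambda_t)$;
\STATE $\lambda_{t+1}=\lambda_t-\rho(Ax_{t+1}+By_{t+1}-c)$, and $t\leftarrow t+1$;
\UNTIL{$\|Ax_t+By_t-c\|^2\le\epsilon$ and $\rho^2\|B^TA(x_t-x_{t-1})\|^2\le\epsilon$}
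\STATE $(\tx^{s+1},\ty^{s+1},\tl^{s+1})=(x_t,y_t,\lambda_t)$.
\ENDFOR
\STATE \textbf{Output:} $(\tx^s,\ty^s,\tl^s)$ for $s$ uniform on $\{1,\dots,S\}$.
\end{algorithmic}
\end{algorithm}

\subsection{The Multilevel Stochastic Gradient}\label{sec:est}
Let $K=1000$, and define
\[
\omega_j=\frac{\bar\omega(2^jr_0)}{\sqrt\epsilon},\qquad
\Lambda=\sum_{j\ge0}2^{-j/2}\omega_j,\qquad
b_j=\lceil K\Lambda2^{j/2}\omega_j\rceil,\qquad
b_*=\min\{n,\lceil K\sigma^2/\epsilon\rceil\}.
\]
The function $\bar\omega$ is a modulus, so it changes by at most a factor $2$ on each interval $[2^jr_0,2^{j+1}r_0]$. Therefore
\begin{equation}\label{eq:equiv}
\cI^2\asymp L\sqrt\epsilon\,\Lambda^2,\qquad \cN\asymp N_0+\frac{L\Delta}\epsilon(1+\Lambda^2).
\end{equation}
Let $\bar\jmath$ be the least $j$ with $\omega_j=\sqrt{N_0}$, or $\infty$ if there is none. For $s\ge1$, let $2^{j(s)}$ be the largest power of two dividing $s$.

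If $s=0$ or $j(s)\ge\bar\jmath$, we \emph{restart}: $v_s$ is the exact gradient when $b_*=n$, and otherwise the mean of $b_*$ fresh sample gradients at $\tx^s$. In the remaining epochs, put $j=j(s)$ and $s'=s-2^j$, draw $b_j$ fresh independent samples, and set
\[
v_s=v_{s'}+\frac1{b_j}\sum_{k=1}^{b_j}\big(\nabla F(\tx^s,\xi_k)-\nabla F(\tx^{s'},\xi_k)\big).
\]
This requires storing $O(\log S)$ vectors. Write
\[
\delta_s=v_s-\nabla f(\tx^s),\quad d_s=\tx^{s+1}-\tx^s,\quad
\sE=\sum_{s<S}\|\delta_s\|^2,\quad \sD=\sum_{s<S}\|d_s\|^2 .
\]

\begin{lemma}\label{lem:var}
If \eqref{eq:noise} holds, then $\E\sE\le(2S\epsilon+L^2\E\sD)/K$.
\end{lemma}
The proof is in Appendix~\ref{app:var}. The bound has the same form for every modulus, so a single ADMM analysis covers all of them.

\section{Convergence Analysis}
We make the following assumptions.
\begin{assumption}\label{a1}
$\nabla f$ is $L$-Lipschitz, and \eqref{eq:noise} holds.
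\end{assumption}
\begin{assumption}
The infimum $P^*$ of \eqref{eq:P} is finite, and $f(\tx^0)+g(\ty^0)-P^*\le\Delta$.
\end{assumption}
\begin{assumption}
$g$ is proper and lower semicontinuous, and the $y$-step has a measurable solution.
\end{assumption}
\begin{assumption}\label{a4}
$\sigma_A>0$, that is, $A$ has full row rank.
\end{assumption}
The smoothness assumption of \citet{hcl} implies Assumption~\ref{a1} with $\omega(r)=Lr$ and $\sigma=\infty$. They also assume that $f$ and $g$ are each bounded below, and their methods use the same $y$-step. By Assumption~\ref{a4}, every $\ty^0\in\operatorname{dom}g$ extends to a feasible pair. We keep their notion of stationarity.

\begin{definition}
A random triple $(x,y,\lambda)$ is $\epsilon$-stationary for \eqref{eq:P} if
\[
\E\|\nabla f(x)-A^T\lambda\|^2\le\epsilon,\quad
\E\operatorname{dist}(B^T\lambda,\partial g(y))^2\le\epsilon,\quad
\E\|Ax+By-c\|^2\le\epsilon .
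\]
\end{definition}

\subsection{Convergence Analysis of ML-ADMM}
We first bound the augmented Lagrangian from below, and then use its decrease to control the iterates.

\begin{lemma}\label{lem:al}
Let $\nabla\varphi$ be $L'$-Lipschitz with $L'<\rho\sigma_A$, and let $P_\varphi$ be the infimum of \eqref{eq:P} with $\varphi$ in place of $f$. Then, for all $x,y,\lambda$ and $r=Ax+By-c$,
\[
\varphi(x)+g(y)-\langle\lambda,r\rangle+\frac\rho2\|r\|^2\ge P_\varphi-\frac{\|\nabla\varphi(x)-A^T\lambda\|^2}{2(\rho\sigma_A-L')}.
\]
\end{lemma}

Let $R_s=\nabla f(\tx^s)-A^T\tl^s$. Let $\sW$ be the sum, over all inner iterations of all epochs, of
\[
W_t=\rho\|Ax_{t+1}+By_{t+1}-c\|^2+\tfrac\rho2\|A(x_{t+1}-x_t)\|^2 .
\]
\begin{lemma}\label{lem:desc}
Let Assumptions \ref{a1}--\ref{a4} hold, $\eta=3L$ and $\rho\ge1000L/\sigma_A$. For every $S$ and on every sample path, all inner loops terminate, and
\[
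\sW+\frac L4\sD\le\Delta+\frac{\sE}L,\qquad \sum_{s=1}^S\|R_s\|^2\le32L^2\sD+2\sE .
\]
\end{lemma}
The proofs are in Appendices~\ref{app:al} and~\ref{app:desc}. Together with Lemma~\ref{lem:var}, they give the first main result.

\begin{theorem}\label{thm:up}
Let Assumptions \ref{a1}--\ref{a4} hold and $0<\epsilon\le L\Delta$. Take $\eta=3L$, $\rho\ge1000L/\sigma_A$ and $S=\lceil300L\Delta/\epsilon\rceil$. Then the output of Algorithm~\ref{alg} is $\epsilon$-stationary. The algorithm evaluates at most $C\cN$ sample gradients, and its expected total number of ADMM iterations is at most
\[
\big(301L+2\max\{\rho^{-1},2\rho\|B\|^2\}\big)\frac\Delta\epsilon .
\]
\end{theorem}
The proof is in Appendix~\ref{app:up}. Neither the penalty nor the iteration bound depends on $n$, $\sigma$ or $\omega$.

\subsection{Lower Bound for Randomized Algorithms}\label{sec:low}
For a finite sum, an oracle call returns $f_i(x)$ and $\nabla f_i(x)$ for any chosen $i$ and $x$, where $f_i=F(\cdot,i)$. For $n=\infty$, it returns the value and gradient of a fresh sample, or of any earlier sample, at any point. The queries and the output may depend measurably on all earlier answers and on private randomness. Operations with $g$, $A$ and $B$ are free.

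The first step is to select well-separated scales that carry a fixed share of $\Lambda$.
\begin{lemma}\label{lem:scales}
Let $h_*\ge1$ be an integer. There are indices $0\le j_1<\dots<j_J$ such that $\alpha_a=\omega_{j_a}$ and $h_a=2^{j_a}h_*$ satisfy
\begin{equation}\label{eq:scales}
h_{a+1}\ge32h_a,\qquad \alpha_{a+1}\ge2\alpha_a,\qquad \frac{\alpha_{a+1}}{h_{a+1}}\le\frac{\alpha_a}{2h_a},\qquad
\Lambda_0:=\sum_{a=1}^J\frac{\alpha_a}{\sqrt{h_a}}\ge\frac{\Lambda}{C\sqrt{h_*}} .
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:scales}. Define weights $\pi_a=\alpha_a/(\Lambda_0\sqrt{h_a})$, which sum to $1$.

We now construct a random finite sum with $n$ components. Its variable is
\[
x=(\tau,w_1,\dots,w_T,z),\qquad z=(z_1,\dots,z_J),\qquad \tau\in\R,\quad w_m,z_a\in\R^D .
\]
Informally, the pointer $\tau$ must pass checkpoints $1,\dots,T$ in order. Checkpoint $m$ releases a key, to be stored in $w_m$, when $z$ matches enough of the current secrets. The secret of level $a$ changes whenever $\tau$ advances by $h_a$, and it is observed only through noise.

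\paragraph{Auxiliary functions.}
Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi(t)+\psi(1-t)=1$. Put
\[
\chi(t)=\psi(2-|t|),\qquad \phi(v)=\psi(8-10\|v\|^2),\qquad \beta(t)=\int_{t-2}^{t-1}(1-|u|)_+\,du .
\]
Thus $\phi(v)=1$ if $\|v\|^2\le0.7$, and $\phi(v)=0$ if $\|v\|^2\ge0.8$. The quadratic B-spline $\beta\ge0$ vanishes outside $(0,3)$ and is at least $1/2$ on $[1,2]$. Its derivative is Lipschitz, $|\beta'|\le1$, and $\sum_k\beta(t-k)=1$. On the half-plane $\R\times[0,\infty)$, define
\[
\beta_{a,k}(\tau,\varrho)=\beta(\tau/h_a-k)\,\chi\big(\varrho/(2h_a)\big).
\]

\paragraph{Hidden vectors.}
Draw the following vectors independently from $N(0,I_D/D)$:
\begin{itemize}
\item keys $\kappa_m$, for $1\le m\le T$;
\item secrets $u_{a,k}$, for $1\le a\le J$ and $-3\le k\le T$;
\item masks $\gamma_{i,a,a',k'}$, for $1\le i\le n$, $1\le a,a'\le J$ and $|k'|\le(T+8)h_J$.
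\end{itemize}
Let $\mathcal G$ be the event that their Gram matrix has norm at most $1.01$. Their number does not depend on $D$, so $\Pr(\mathcal G)\to1$ as $D\to\infty$. For $\vartheta\in(0,1]$, define $U=(U_a)_a$ and $V_i=(V_{i,a})_a$ by
\[
U_a=\sqrt{\pi_a}\sum_k\beta_{a,k}\,u_{a,k},\qquad
V_{i,a}=\vartheta\sum_{a',k'}2^{-|a-a'|/2}\alpha_{a'}\,\beta_{a',k'}\,\gamma_{i,a,a',k'} .
\]

\paragraph{The components.}
Put $\phi_m=\phi(w_m-\kappa_m)$ for $1\le m\le T$, $\phi_m=1$ for $m\le0$, and $\phi_m=0$ for $m>T$. With $k(a,m)=\lfloor m/h_a\rfloor-1$, define the gates
\[
\Gamma_m=\psi\Big(4\sum_a\pi_a\,\phi\big(z_a/\sqrt{\pi_a}-u_{a,k(a,m)}\big)-1\Big).
\]
For $\mu\in(0,1]$, let
\begin{align}
G(x)={}&\frac12\|z\|^2+\frac12\sum_{m=1}^T(\|w_m\|-2)_+^2+\int_0^\tau\Big(1-2\sum_{m\in\mathbb Z}\phi_m\,\psi(1-|t-m|)\Big)dt\nonumber\\
&-\mu\sum_{m=1}^T\chi(\tau-m)\,\Gamma_m\,(\phi_{m-1}+\phi_m+\phi_{m+1})\,e^{-\|w_m-\kappa_m\|^2}.\label{eq:G}
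\end{align}
We call the terms of the last sum \emph{links}. Finally, set
\[
\Phi_0=G-\langle U(\tau,\|z\|),z\rangle,\qquad H_i=\langle V_i(\tau,\|z\|),z\rangle,\qquad \Phi_i=\Phi_0-H_i ,
\]
and let $\bar H$ and $\Phi$ be the averages of $H_i$ and $\Phi_i$ over $1\le i\le n$.

Three lemmas describe this instance. The first concerns its regularity, the second its stationary points, and the third the information that queries reveal.

\begin{lemma}\label{lem:reg}
On $\mathcal G$, the gradient $\nabla\Phi$ is $C$-Lipschitz, $\Phi(0)-\inf\Phi\le CT$, and $\|\nabla\bar H\|\le C\vartheta$. Moreover, for every $i$,
\[
\|\nabla H_i\|\le C\vartheta\alpha_J,\qquad
\|\nabla H_i(x)-\nabla H_i(x')\|\le C\vartheta\max_a\alpha_a\min\{1,\|x-x'\|/h_a\}.
\]
\end{lemma}

\begin{lemma}\label{lem:grad}
There are universal choices of $\mu$, $h_*$ and $c_0\in(0,1)$ such that, on $\mathcal G$, every $x$ with $\phi_T=0$ satisfies $\|\nabla\Phi_0(x)\|>c_0$.
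\end{lemma}

For a finite subset $Q$ of the half-plane and a secret index $(a,k)$, define
\begin{equation}\label{eq:I}
I_{a,k}(Q)=\min\Big\{\sum_{a',k'}2^{|a-a'|}\frac{\alpha_a^2}{\alpha_{a'}^2}\theta_{a',k'}^2\ :\ \sum_{a',k'}\theta_{a',k'}\beta_{a',k'}=\beta_{a,k}\text{ on }Q\Big\},
\end{equation}
where $(a',k')$ ranges over the mask indices. Up to normalization, this is the squared size of the smallest change in the masks that conceals a change in $u_{a,k}$ from queries in $Q$.

\begin{lemma}\label{lem:info}
For every finite $Q$, we have $\sum_{a,k}I_{a,k}(Q)\le C|Q|$.
\end{lemma}
The proofs are in Appendices~\ref{app:reg}--\ref{app:info}. In Lemma~\ref{lem:info}, the trivial bound is $3J|Q|$, since a query sees all $J$ levels. Removing the factor $J$ is what makes the next theorem tight.

\begin{theorem}\label{thm:low}
There is a universal $c_1>0$ with the following property. Fix $L,\Delta,\sigma>0$, $n$, a modulus $\omega$, and $0<\epsilon\le c_1L\Delta$. For every randomized algorithm making at most $c_1\cN$ oracle calls, there is a finite-dimensional instance satisfying Assumptions \ref{a1}--\ref{a4} on which the output is not $\epsilon$-stationary. This instance has $A=I$, $B=-I$, $c=0$ and $g=0$, and it satisfies $\|e(x,\xi)-e(x',\xi)\|\le\omega(\|x-x'\|)$ for every $\xi$.
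\end{theorem}
The proof is in Appendix~\ref{app:low}. By Theorems~\ref{thm:up} and~\ref{thm:low}, the optimal complexity is $\Theta(\cN)$, whether the modulus is imposed in mean square or on each sample. The case $\omega(r)=Lr$ recovers the order $n+\sqrt nL\Delta/\epsilon$ of \citet{peng}.

\section{Examples}\label{sec:ex}
\subsection{H\"older Moduli}
\begin{corollary}\label{cor}
Let $\omega(r)=Hr^\nu$ for $r>0$, with $0\le\nu\le1$, and let $\epsilon\le c_1L\Delta$. Put $r_1=(\sqrt{N_0\epsilon}/H)^{1/\nu}$ if $\nu>0$. If $\omega(2r_0)\le\sqrt{N_0\epsilon}$, then, up to factors depending only on $\nu$, the optimal complexity is
\[
N_0+\frac{L\Delta}\epsilon+\frac{\Delta}{\epsilon^{3/2}}\cdot
\begin{cases}
H^{1/\nu}(N_0\epsilon)^{1-1/(2\nu)},&\nu>1/2,\\
H^2\log^2(r_1/r_0),&\nu=1/2,\\
H^2r_0^{2\nu-1},&\nu<1/2 .
\end{cases}
\]
Otherwise it is $\Theta((1+N_0)L\Delta/\epsilon)$.
\end{corollary}
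Indeed, in the first case and for $\nu>0$ we have $\cI=H\int_{r_0}^{r_1}r^{\nu-3/2}dr+2Hr_1^{\nu-1/2}$ with $r_1\ge2r_0$. For $\nu=0$ we have $\cI=2H/\sqrt{r_0}$. In the other case, $\bar\omega\asymp\sqrt{N_0\epsilon}$ on $[r_0,\infty)$.

Taking $N_0\epsilon=\sigma^2$ gives Table~\ref{tab}. Taking $N_0=n$ and $\nu>1/2$ gives the last term $\Delta H^{1/\nu}n^{1-1/(2\nu)}\epsilon^{-(1+\nu)/(2\nu)}$.

For comparison, consider a SPIDER recursion with steps of length $r_0$, period $q$ and batch size $b$. Its usual variance bound requires $q\,\omega(r_0)^2/b\lesssim\epsilon$, at a cost of $b+\sigma^2/(q\epsilon)$ per step. Optimizing this bound gives only $\epsilon^{-2+\nu/2}$, which is polynomially worse than Table~\ref{tab} for every $0<\nu<1$.

\subsection{Robust Regression with a Graph Penalty}
Let $\xi=(a,b)$ with $\|a\|\le1$, and suppose that $b$ has conditional density at most $\bar p$ given $a$. Consider the capped absolute loss
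\[
F(x,\xi)=\ell(a^Tx-b),\qquad \ell(t)=\min\{|t|,1\}.
\]
Let $A$ be the edge--vertex incidence matrix of a tree, $B=-I$, $c=0$, and $g$ a positive multiple of $\|y\|_0$.

The derivative $\ell'$ is bounded by $1$ and has total variation $4$, so $\int|\ell'(t+u)-\ell'(t)|\,dt\le4|u|$. Dominated convergence gives $\nabla f=\E\nabla F$. Conditioning on $a$, we obtain
\[
\E\|\nabla F(x,\xi)-\nabla F(x',\xi)\|\le4\bar p\|x-x'\|,\qquad
\E\|\nabla F(x,\xi)-\nabla F(x',\xi)\|^2\le8\bar p\|x-x'\|.
\]
Thus Assumption~\ref{a1} holds with $L=4\bar p$, $\sigma=1$ and $\omega(r)=\sqrt{8\bar pr}$. For small $\epsilon$, ML-ADMM uses
\[
O\big(\epsilon^{-1}+\bar p\Delta\,\epsilon^{-3/2}\log^2(1/\epsilon)\big)
\]
sample gradients, although these gradients are discontinuous.

Now average $\ell$ over a window of width $h$. Every sample then has a Lipschitz gradient, but the mean-square Lipschitz constant can be of order $h^{-1/2}$. Bounds based on that constant diverge as $h\to0$. Averaging increases neither $\sup|\ell'|$ nor the variation of $\ell'$, so our bound holds uniformly in $h$.

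\section{Conclusions}
We determined the sample gradient complexity of problem \eqref{eq:P} for every modulus of continuity of the noise. A multilevel ADMM attains it with a fixed penalty and $O(1/\epsilon)$ expected iterations. The method requires bounds $L$, $\Delta$, $\sigma$ and $\omega$ as inputs. The lower bound uses high dimension and counts only calls to the sample oracle. We do not claim that the dependence of the iteration count on $A$ and $B$ is optimal.

\appendix
\section{Proof of Lemma \ref{lem:var}}\label{app:var}
At a restart, $\E\|\delta_s\|^2\le\epsilon/K$. In any other epoch, $\delta_s=\delta_{s'}+\zeta_s$, where $\zeta_s$ is the batch mean of $e(\tx^s,\xi)-e(\tx^{s'},\xi)$. It has mean zero given the past, so $\E\|\delta_s\|^2=\E\|\delta_{s'}\|^2+\E\|\zeta_s\|^2$.

Every modulus satisfies $\omega(r)^2\le\omega(R)^2(1+r^2/R^2)$. For $j=j(s)<\bar\jmath$ and $R=2^jr_0$, we have $\omega(R)^2=\epsilon\omega_j^2$. By Cauchy--Schwarz,
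\begin{equation}\label{eq:zeta}
\E\|\zeta_s\|^2\le\frac{\omega_j^2}{b_j}\Big(\epsilon+\frac{L^2}{4^j}\E\|\tx^s-\tx^{s'}\|^2\Big)
\le\frac{\omega_j^2}{b_j}\Big(\epsilon+\frac{L^2}{2^j}\sum_{s'\le u<s}\E\|d_u\|^2\Big).
\end{equation}
Unroll each $\delta_u$ back to a restart. The term $\zeta_s$ appears exactly when $s\le u<s+2^j$, hence at most $2^j$ times. For fixed $j$, the intervals $[s',s)$ are disjoint subsets of $[0,S)$ of length $2^j$. Therefore
\[
\E\sE\le\frac{S\epsilon}K+\sum_j\frac{\omega_j^2}{b_j}\big(S\epsilon+L^2\E\sD\big).
\]
Finally, $\sum_j\omega_j^2/b_j\le\sum_j2^{-j/2}\omega_j/(K\Lambda)=1/K$.\qed

\section{Proof of Lemma \ref{lem:al}}\label{app:al}
Let $u=A^T(AA^T)^{-1}r$. Then $(x-u,y)$ is feasible, $\langle\lambda,r\rangle=\langle A^T\lambda,u\rangle$, and $\|r\|^2\ge\sigma_A\|u\|^2$. Smoothness gives $\varphi(x)\ge\varphi(x-u)+\langle\nabla\varphi(x),u\rangle-\frac{L'}2\|u\|^2$. The left side of the claim is therefore at least
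\[
P_\varphi+\langle\nabla\varphi(x)-A^T\lambda,u\rangle+\tfrac12(\rho\sigma_A-L')\|u\|^2 .
\]
Minimizing over $u$ finishes the proof.\qed

\section{Proof of Lemma \ref{lem:desc}}\label{app:desc}
Fix an epoch $s$. Optimality in the $x$-step gives
\begin{equation}\label{eq:opt}
A^T\lambda_{t+1}=v_s+\eta(x_{t+1}-\tx^s)=\nabla\hat f_s(x_{t+1}).
\end{equation}
Let $\Pi$ be the orthogonal projection onto the range of $A^T$, and let $M_s=\|\Pi(v_s-A^T\tl^s)\|$. By \eqref{eq:opt},
\[
\sigma_A\|\lambda_{t+1}-\lambda_t\|^2\le\|A^T(\lambda_{t+1}-\lambda_t)\|^2\le2\eta^2\|x_{t+1}-x_t\|^2+2M_s^2\mathbf 1_{t=0}.
\]
The $y$-step does not increase $\hat\cL_s$. The $x$-step decreases it by exactly $\frac\eta2\|x_{t+1}-x_t\|^2+\frac\rho2\|A(x_{t+1}-x_t)\|^2$. The multiplier step increases it by $\|\lambda_{t+1}-\lambda_t\|^2/\rho$, which equals the first term of $W_t$. Since $4\eta^2/(\rho\sigma_A)\le\eta/2$, we get
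\begin{equation}\label{eq:step}
\hat\cL_s(x_{t+1},y_{t+1},\lambda_{t+1})+W_t\le\hat\cL_s(x_t,y_t,\lambda_t)+\frac{M_s^2}{250L}\mathbf 1_{t=0}.
\end{equation}
Smoothness of $f$ and $\eta=3L$ give, for all $x$,
\begin{equation}\label{eq:model}
f(x)-\hat f_s(x)\le-\langle\delta_s,x-\tx^s\rangle-L\|x-\tx^s\|^2\le\frac{\|\delta_s\|^2}{2L}-\frac L2\|x-\tx^s\|^2 .
\end{equation}
Apply Lemma~\ref{lem:al} to $\hat f_s$, using \eqref{eq:opt} and \eqref{eq:model}. For $t\ge1$ this yields $\hat\cL_s(x_t,y_t,\lambda_t)\ge P^*-\|\delta_s\|^2/(2L)$. If the inner loop ran forever, \eqref{eq:step} would force $W_t\to0$, and the stopping test would eventually hold. Hence the loop terminates.

Let $\Psi_s=\cL_\rho(\tx^s,\ty^s,\tl^s)=\hat\cL_s(x_0,y_0,\lambda_0)$. Summing \eqref{eq:step} and using \eqref{eq:model} gives
\begin{equation}\label{eq:epoch}
\Psi_{s+1}+\sum_tW_t+\frac L2\|d_s\|^2\le\Psi_s+\frac{\|\delta_s\|^2}{2L}+\frac{M_s^2}{250L}.
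\end{equation}
For $s\ge1$, equation \eqref{eq:opt} gives $R_s=\nabla f(\tx^s)-\nabla f(\tx^{s-1})-\eta d_{s-1}-\delta_{s-1}$. Thus $\|R_s\|\le4L\|d_{s-1}\|+\|\delta_{s-1}\|$, which proves the second claim.

The choice of $\tl^0$ gives $M_0=0$, and $M_s\le\|R_s\|+\|\delta_s\|$ for $s\ge1$. Hence $\sum_{s<S}M_s^2\le48L^2\sD+6\sE$. Feasibility of the starting pair gives $\Psi_0\le P^*+\Delta$, and Lemma~\ref{lem:al} gives $\Psi_S\ge P^*-(32L^2\sD+2\sE)/(1998L)$. Summing \eqref{eq:epoch}, we obtain
\[
\sW+\Big(\frac12-\frac{48}{250}-\frac{32}{1998}\Big)L\sD\le\Delta+\Big(\frac12+\frac6{250}+\frac2{1998}\Big)\frac\sE L ,
\]
which implies the first claim.\qed

\section{Proof of Theorem \ref{thm:up}}\label{app:up}
All second moments below are finite. Indeed, if $d_0,\dots,d_{s-1}$ are square integrable, then so are $\delta_0,\dots,\delta_s$ by \eqref{eq:zeta}. So is $d_s$, by Lemma~\ref{lem:desc} applied to the first $s+1$ epochs.

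Lemma~\ref{lem:desc} gives $L^2\E\sD\le4L\Delta+4\E\sE$. With Lemma~\ref{lem:var} and $L\Delta\le S\epsilon/300$, this yields
\[
\E\sE\le\frac{2S\epsilon+4L\Delta}{996}\le\frac{S\epsilon}{400},\qquad
\frac1S\sum_{s=1}^S\E\|R_s\|^2\le\frac{128L\Delta+130\E\sE}S\le\epsilon .
\]
Optimality in the $y$-step gives $B^T\lambda_{t+1}+\rho B^TA(x_{t+1}-x_t)\in\partial g(y_{t+1})$. The stopping test therefore enforces the other two stationarity conditions on every path.

An iteration that fails the test has $W_t\ge\epsilon/\max\{\rho^{-1},2\rho\|B\|^2\}$. Exactly $S\le301L\Delta/\epsilon$ iterations pass it. Since $\E\sW\le\Delta+S\epsilon/(400L)\le2\Delta$, the iteration bound follows.

At most $S/2^j$ of the epochs $1,\dots,S-1$ have an index divisible by $2^j$. The epochs without a restart therefore cost at most $\sum_j2b_jS/2^j\le2S(K\Lambda^2+2)$ sample gradients. A restart costs at most $KN_0+1$, and there are at most $1+S2^{-\bar\jmath}$ restarts. Also $N_02^{-\bar\jmath}\le\Lambda^2$. The total is at most $KN_0+1+S(3K\Lambda^2+5)$, which is at most $C\cN$ by \eqref{eq:equiv}.\qed

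\section{Proof of Lemma \ref{lem:scales}}\label{app:scales}
The sequence $t_j=2^{-j/2}\omega_j$ is positive and summable. Call $j$ a \emph{peak} if $t_i\le2^{|i-j|/4}t_j$ for all $i$. Given $i$, choose $j$ maximizing $2^{-|i-j|/4}t_j$. Then $t_i\le2^{-|i-j|/4}t_j$, and $j$ is a peak by the triangle inequality. Summing over $i$ gives $\Lambda\le C\sum_{j\text{ peak}}t_j$.

Choose a residue class modulo $5$ that carries at least a fifth of the last sum. Then choose finitely many peaks in this class that carry at least half of its share. For selected $j<j'$, we have $j'-j\ge5$, and the two peak inequalities give
\[
2^{(j'-j)/4}\le\omega_{j'}/\omega_j\le2^{3(j'-j)/4}.
\]
These facts imply \eqref{eq:scales}.\qed

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}
\emph{One scale.} Let $\Theta(\tau,z)=\sum_k\beta_{a,k}(\tau,\|z\|)\langle v_k,z\rangle$ with $\|v_k\|\le\alpha$. For $h_a=1$, at most four terms are nonzero near any point. They are supported in $\|z\|\le4$, and the cutoff is constant near $z=0$. So $\nabla\Theta$ is bounded by $C\alpha$ and is $C\alpha$-Lipschitz, in every dimension. Rescaling gives, for general $h_a$,
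\begin{equation}\label{eq:one}
\|\nabla\Theta\|\le C\alpha,\qquad \|\nabla\Theta(x)-\nabla\Theta(x')\|\le C\alpha\min\{1,\|x-x'\|/h_a\}.
\end{equation}

\emph{The masks and secrets.} Since $\sum_a2^{-|a-a'|}\le3$, the part of $H_i$ at scale $a'$ has this form with $\alpha=2\vartheta\alpha_{a'}$. By \eqref{eq:scales},
\[
\sum_a\alpha_a\le2\alpha_J,\qquad \sum_a\alpha_a\min\{1,t/h_a\}\le4\max_a\alpha_a\min\{1,t/h_a\}.
\]
This proves the claims on $H_i$. On $\mathcal G$, an average of $n$ distinct masks has norm at most $\sqrt{1.01/n}$. Thus \eqref{eq:one} applies to the parts of $\bar H$ with $\alpha=2\vartheta\alpha_{a'}/\sqrt n$. Since $\alpha_J\le\sqrt{N_0}\le\sqrt n$, the gradient $\nabla\bar H$ is bounded by $C\vartheta$ and is $C$-Lipschitz. Likewise, the gradient of $\langle U,z\rangle$ has Lipschitz constant at most $C\sum_ah_a^{-1}\le C$.

\emph{The function $G$.} The first two terms of \eqref{eq:G} have $1$-Lipschitz gradients. The Hessian of the integral has a bounded $\tau\tau$ entry and at most two nonzero $\tau w_m$ blocks, each bounded. Its $ww$ part is block diagonal with bounded blocks.

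The sum inside $\Gamma_m$ has gradient norm at most $C(\sum_a\pi_a)^{1/2}=C$. Its Hessian is block diagonal, with blocks $\nabla^2\phi$. Hence each link and its first two derivatives are bounded by $C\mu$. At most five links are nonzero near any point, so the same holds for their sum. This proves that $\nabla\Phi$ is $C$-Lipschitz.

\emph{The gap.} We have $\Phi(0)\le0$. The integrand in \eqref{eq:G} lies in $[-1,1]$, equals $-1$ for $t\le0$, and equals $1$ for $t\ge T+1$. So the integral is at least $-(T+1)$. Also $\|U\|\le1.01$ and $|\bar H|\le C\|z\|$. Therefore $\Phi\ge\frac12\|z\|^2-C\|z\|-(T+1)-C\ge-CT$.\qed

\section{Proof of Lemma \ref{lem:grad}}
By Appendix~\ref{app:reg}, the sum of the links has gradient norm at most $C\mu$. Choose $\mu$ so that this is at most $0.01$, and put $c_0=\mu e^{-25}/4$. Suppose that $\phi_T=0$ and $\|\nabla\Phi_0(x)\|\le c_0$.

\emph{The variable $z$.} The gradient of $\langle U(\tau,\|z\|),z\rangle$ in $z$ is $U$ plus terms from the cutoffs. The cutoff of level $a$ contributes only if $2h_a<\|z\|<4h_a$. This holds for at most one $a$, and the contribution has norm at most $C$. The condition on $\nabla_z\Phi_0$ therefore gives $\|z\|\le C$, with $C$ independent of $h_*$. Choose $h_*\ge\max\{C,128\}$. Then all cutoffs equal $1$ near $x$, and so
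\begin{equation}\label{eq:zU}
\|z-U\|\le0.02,\qquad\|z\|\le2 .
\end{equation}

\emph{The variable $\tau$.} We have $\|\partial_\tau U\|\le2/h_*$, so $|\partial_\tau\langle U,z\rangle|\le1/32$. The condition on $\partial_\tau\Phi_0$ gives
\[
\tfrac14\le\sum_m\phi_m\psi(1-|\tau-m|)\le\tfrac34 .
\]
This sum is a convex combination of $\phi_{\lfloor\tau\rfloor}$ and $\phi_{\lfloor\tau\rfloor+1}$. Since $\phi_m=1$ for $m\le0$ and $\phi_m=0$ for $m\ge T$, we have $0<\tau<T$. Moreover, some $m\in\{1,\dots,T\}$ satisfies
\[
|\tau-m|\le1,\qquad\phi_m\le\tfrac34,\qquad\phi_{m-1}+\phi_m+\phi_{m+1}\ge\tfrac14 .
\]

\emph{The gate.} Fix $a$ and let $k=k(a,m)$. Since $m/h_a-k\in[1,2)$, we have $\beta(\tau/h_a-k)\ge\frac12-\frac1{128}\ge0.49$. The spline weights sum to $1$, so on $\mathcal G$,
\[
\|U_a/\sqrt{\pi_a}-u_{a,k}\|^2\le1.01\cdot2\cdot0.51^2<0.73^2 .
\]
As $0.83^2<0.7$, the test of level $a$ in $\Gamma_m$ equals $1$ whenever $\|z_a-U_a\|\le0.1\sqrt{\pi_a}$. By \eqref{eq:zU}, the other levels have total weight at most $100\|z-U\|^2<1/2$. Hence $\Gamma_m=1$.

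\emph{The variable $w_m$.} Put $v=w_m-\kappa_m$. Since $\phi_m<1$, we have $\|v\|^2>0.7$. The integral and the links in \eqref{eq:G} depend on $w_m$ only through $\|v\|^2$, and all are nondecreasing in it. Keeping the contribution of the exponential in link $m$ gives
\[
\nabla_{w_m}\Phi_0=(\|w_m\|-2)_+\frac{w_m}{\|w_m\|}+\mu'v,\qquad\mu'\ge\frac\mu2e^{-\|v\|^2}.
\]
Because $\|\kappa_m\|\le2$, the two summands have nonnegative inner product. Each therefore has norm at most $c_0$. The first bound gives $\|w_m\|\le3$ and $\|v\|\le5$. The second then gives $c_0\ge\frac\mu2e^{-25}\sqrt{0.7}>c_0$, a contradiction.\qed

\section{Proof of Lemma \ref{lem:info}}\label{app:info}
The quantity $I_{a,k}(Q)$ is nondecreasing in $Q$ and is at most $1$. At the cost of doubling $|Q|$, we may assume that $(\tau,\varrho)\in Q$ implies $(\tau,0)\in Q$. Distances below are in the maximum norm.

Call $(a,k)$ \emph{active} if $\beta_{a,k}(\mathsf q)\ne0$ for some $\mathsf q\in Q$, and fix one such $\mathsf q$. Inactive pairs have $I_{a,k}(Q)=0$. Each level has at most $3|Q|$ active pairs.

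Put $h_{J+1}=32h_J$. Working from coarse to fine, choose $Q\supseteq P_1\supseteq\dots\supseteq P_{J+1}$ so that $P_a$ is a maximal subset of $Q$ with pairwise distances greater than $h_a$. Every point of $Q$ lies within $h_a$ of $P_a$.

Fix an integer $\ell\ge1$. We will show that
\begin{equation}\label{eq:tail}
\#\{(a,k):I_{a,k}(Q)>85\cdot2^{-\ell}\}\le36\ell|Q| .
\end{equation}
This implies the lemma, since then $\sum I_{a,k}(Q)\le\sum_{\ell\ge1}85\cdot2^{1-\ell}\cdot36\ell|Q|$.

\emph{Exceptional pairs.} Declare exceptional all active pairs with $a\le\ell$ or $a>J-\ell$. There are at most $6\ell|Q|$ of them.

For any other $a$, call a point of $P_{a-\ell}$ \emph{crowded} if another point of $P_{a-\ell}$ lies within $h_{a+\ell+1}/2$ of it. A crowded point of $P_{a+\ell+1}$ has such a neighbor in $P_{a-\ell}\setminus P_{a+\ell+1}$, and two points of $P_{a+\ell+1}$ cannot share a neighbor. So there are at most $2(|P_{a-\ell}|-|P_{a+\ell+1}|)$ crowded points.

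To an active pair $(a,k)$, assign a point $\mathsf t\in P_{a-\ell}$ within $h_{a-\ell}$ of its point $\mathsf q$. Each $\mathsf t$ is assigned to at most five values of $k$. Declare the pair exceptional if $\mathsf t$ is crowded. The sum over $a$ telescopes, so the total number of exceptional pairs is at most
\[
6\ell|Q|+10(2\ell+1)|Q|\le36\ell|Q| .
\]

\emph{The remaining pairs.} Let $(a,k)$ be active and not exceptional, with $\mathsf q=(\tau_0,\varrho_0)$. Let $\mathcal C$ be the set of points of $Q$ within $h_{a-\ell}$ of $\mathsf t$. Any other point of $Q$ is within $h_{a-\ell}$ of a different point of $P_{a-\ell}$. Its distance from $\mathsf t$ therefore exceeds $h_{a+\ell+1}/2-h_{a-\ell}\ge15h_{a+\ell}$. This has two consequences.

First, the support of $\beta_{a',k'}$ has diameter at most $4h_{a'}$. So any spline of level at most $a+\ell$ that is nonzero somewhere on $\mathcal C$ vanishes on $Q\setminus\mathcal C$.

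Second, $(\tau_0,0)\in Q$ is within $5h_a$ of $\mathsf t$, so it belongs to $\mathcal C$. All points of $\mathcal C$ thus have $\varrho\le2h_{a-\ell}$. The cutoffs of levels $a-\ell$, $a$ and $a+\ell$ therefore equal $1$ on $\mathcal C$.

The derivative of $\sum_{k'}\theta_{k'}\beta(t-k')$ is the piecewise linear function taking the value $\theta_{k'}-\theta_{k'-1}$ at $k'+1$. Since $h_a/h_{a-\ell}$ is an integer, matching derivatives and then an additive constant gives an expansion
\[
\beta(\tau/h_a-k)=\sum_{k'}\theta_{k'}\beta(\tau/h_{a-\ell}-k'),\qquad|\theta_{k'}-\theta_{k'-1}|\le h_{a-\ell}/h_a .
\]
Let $\mathcal K_\pm$ index the splines of level $a\pm\ell$ that are nonzero somewhere on $\mathcal C$. Each set is contained in five consecutive integers, within the range of the mask indices. The number $\theta^*=\beta(\tau_0/h_a-k)\in[0,1]$ is a convex combination of the $\theta_{k'}$ with $k'\in\mathcal K_-$. Hence $|\theta_{k'}-\theta^*|\le4h_{a-\ell}/h_a$ on $\mathcal K_-$. The identity
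\[
\beta_{a,k}=\theta^*\sum_{k'\in\mathcal K_+}\beta_{a+\ell,k'}+\sum_{k'\in\mathcal K_-}(\theta_{k'}-\theta^*)\beta_{a-\ell,k'}
\]
holds on $\mathcal C$, because the splines of each of these levels sum to $1$ there. Both sides vanish on $Q\setminus\mathcal C$. Using this representation in \eqref{eq:I}, together with \eqref{eq:scales}, gives
\[
I_{a,k}(Q)\le5\cdot2^\ell\Big(\frac{\alpha_a}{\alpha_{a+\ell}}\Big)^2+80\cdot2^\ell\Big(\frac{\alpha_a/h_a}{\alpha_{a-\ell}/h_{a-\ell}}\Big)^2\le85\cdot2^{-\ell}.
\]
This proves \eqref{eq:tail}.\qed

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
Take $A=I$, $B=-I$, $c=0$, $g=0$ and the starting pair $(0,0)$. An $\epsilon$-stationary output then satisfies $\E\|\nabla f(x)\|^2\le4\epsilon$. We may assume $n<\infty$: an algorithm for $n=\infty$ can be simulated on a sum of $\lceil\sigma^2/\epsilon\rceil$ components, and this leaves $\cN$ unchanged. By \eqref{eq:equiv}, it suffices to prove lower bounds of order $(L\Delta/\epsilon)\max\{1,\Lambda^2\}$ and of order $N_0$. Steps 1--4 prove the first, and Step 5 proves the second.

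\emph{Step 1: scaling.} Fix $\mu,h_*,c_0$ as in Lemma~\ref{lem:grad}, and let $C_1\ge1$ be a valid constant in Lemma~\ref{lem:reg}. Put
\[
\varsigma=\frac{8\sqrt\epsilon}{c_0},\qquad R=\frac{C_1\varsigma}L\ge r_0,\qquad
T=\Big\lfloor\frac\Delta{C_1\varsigma R}\Big\rfloor,\qquad f_i(x)=\varsigma R\,\Phi_i(x/R).
\]
For small $c_1$, we have $T\ge1$ and $T\asymp L\Delta/\epsilon$. On $\mathcal G$, the gradient $\nabla f$ is $L$-Lipschitz and the gap is at most $\Delta$.

The noise is $e(x,i)=\varsigma(\nabla\bar H-\nabla H_i)(x/R)$. Since $\bar\omega$ is a modulus and $Rh_a\ge2^{j_a}r_0$, we have
\[
\sqrt\epsilon\,\alpha_a\min\{1,t/(Rh_a)\}\le\bar\omega(t)\quad(t>0),\qquad\sqrt\epsilon\,\alpha_J\le\sigma .
\]
Take $\vartheta=c_0/(16C_1)$. Lemma~\ref{lem:reg} then gives $\|e(x,i)\|\le\sigma$ and $\|e(x,i)-e(x',i)\|\le\omega(\|x-x'\|)$ for every $i$. It also gives $\|\nabla\bar H\|\le c_0/2$. By Lemma~\ref{lem:grad}, $\|\nabla f(x)\|\ge4\sqrt\epsilon$ whenever $\phi_T$ vanishes at $x/R$. From now on we work with the $\Phi_i$ and an algorithm that makes $N$ queries.

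\emph{Step 2: a truncated oracle.} At query $t$, let $Q_i$ be the set of pairs $(\tau,\|z\|)$ from all queries to component $i$ so far, including the current one. Call the secret $u_{a,k}$ \emph{open} if
\begin{equation}\label{eq:open}
\sum_iI_{a,k}(Q_i)>\frac{\vartheta^2\alpha_a^2}{9\pi_a}=\frac{\vartheta^2\Lambda_0^2}9\,\pi_ah_a ,
\end{equation}
and \emph{closed} otherwise. An open secret stays open. The \emph{open weight} of checkpoint $m$ is the sum of $\pi_a$ over those $a$ for which $u_{a,k(a,m)}$ is open.

Let $m_0=0$. Set $m_t=m_{t-1}+1$ if $m_{t-1}<T$ and checkpoint $m_{t-1}+1$ has open weight above $1/4$. Otherwise set $m_t=m_{t-1}$.

The truncated oracle answers query $t$ after making two changes in $G$. It replaces $\phi_m$ by $0$ for $m>m_{t-1}$, and it replaces the tests of closed secrets by $0$ in all gates. Then every link with index above $m_t$ is identically zero. The answer can therefore be computed from the following data, which we add to the history:
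\begin{enumerate}
\item[(a)] the vectors $U_a+V_{i,a}$ at the queried pair $(\tau,\|z\|)$, for the queried $i$ and all $a$;
\item[(b)] the open secrets and the keys $\kappa_1,\dots,\kappa_{m_t}$;
\item[(c)] the inner products of all hidden vectors with the queried blocks $z_1,\dots,z_J$.
\end{enumerate}
Item (c) supplies the terms that come from differentiating the splines and cutoffs.

Call query $t$ \emph{lucky} if $\|w_m-\kappa_m\|^2\le0.8$ for some $m>m_{t-1}$, or if $\|z_a/\sqrt{\pi_a}-u_{a,k}\|^2\le0.8$ for some closed secret. Treat the output as query $N+1$. At a query that is not lucky, all replaced tests vanish in a neighborhood of the query. So if the truncated run has no lucky query, it coincides with the true run.

\emph{Step 3: lucky queries are unlikely.} We do not condition on $\mathcal G$ in this step. Stack the hidden vectors and multiply by $\sqrt D$ to obtain a standard Gaussian vector $Z$. The data (a)--(c) are linear functionals of $Z$, chosen on the basis of earlier data and the algorithm's randomness. By induction on the observations, given this history, $Z$ is a known vector plus a standard Gaussian vector on the common kernel $\mathcal V$ of the observed functionals.

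Condition on the history just before query $t$ is answered, and let $u_{a,k}$ be closed. Let $\theta^{(i)}$ attain the minimum in \eqref{eq:I} for $Q_i$. Define a vector $\mathsf c$, with one entry for each hidden vector, as follows. Its entry at $u_{a,k}$ is $1$. Its entry at $\gamma_{i,a,a',k'}$ is
\[
-\frac{\sqrt{\pi_a}\,2^{|a-a'|/2}}{\vartheta\alpha_{a'}}\,\theta^{(i)}_{a',k'} .
\]
All other entries are zero. Since \eqref{eq:open} fails, $\|\mathsf c\|^2\le10/9$.

Let $\mathcal W\subseteq\R^D$ be the orthogonal complement of all previously queried blocks $z_1,\dots,z_J$. Then $\dim\mathcal W\ge D-NJ$. For $w\in\mathcal W$, adding $\mathsf c\otimes w$ to $Z$ changes no earlier data: (a) is preserved by the constraint in \eqref{eq:I}, (b) by the support of $\mathsf c$, and (c) by the choice of $\mathcal W$. Hence $\mathsf c\otimes\mathcal W\subseteq\mathcal V$. Conditionally, we can therefore write
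\[
u_{a,k}=u'+\frac{Z'}{\|\mathsf c\|\sqrt D},
\]
where $Z'$ is standard Gaussian on $\mathcal W$ and independent of $u'$.

The query is determined by the history. Project onto $\mathcal W$, and recall that a noncentral chi-square variable stochastically dominates the central one. This gives
\[
\Pr\big(\|z_a/\sqrt{\pi_a}-u_{a,k}\|^2\le0.8\mid\text{history}\big)\le\Pr(X\le8D/9),
\]
where $X$ is chi-square with $D-NJ$ degrees of freedom. The same argument applies to a key $\kappa_m$ with $m>m_{t-1}$, taking $\mathsf c$ to be its coordinate vector.

The right side tends to $0$ as $D\to\infty$, while the numbers of queries, keys and secrets stay fixed. So for large $D$, with probability at least $3/4$, the event $\mathcal G$ holds and no query is lucky.

\emph{Step 4: counting queries.} After $N$ queries, $\sum_i|Q_i|\le N$. Lemma~\ref{lem:info} and \eqref{eq:open} give
\[
\sum_{(a,k)\text{ open}}\pi_ah_a\le\frac{CN}{\vartheta^2\Lambda_0^2}.
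\]
For each $(a,k)$, at most $h_a$ checkpoints have $k(a,m)=k$. The left side thus bounds the sum of the open weights of all checkpoints. If $m_N=T$, this sum exceeds $T/4$, and also $N\ge T$. By Lemma~\ref{lem:scales}, there is a universal $c_2>0$ such that $N\le c_2T\max\{1,\Lambda^2\}$ forces $m_N<T$.

For such $N$, an output that is not lucky has $\phi_T=0$. By Step 3 and averaging, some fixed realization in $\mathcal G$ makes the true output satisfy $\|\nabla f\|\ge4\sqrt\epsilon$ with probability at least $3/4$. On this instance $\E\|\nabla f\|^2\ge12\epsilon$, so the output is not $\epsilon$-stationary.

\emph{Step 5: the term $N_0$.} If $N_0\le16$, the previous bound already dominates it. Otherwise put $k=\max\{1,\lceil16\epsilon n/\sigma^2\rceil\}$, so that $k\le n$ and $k/n\le17/N_0$. Choose a uniform $k$-subset $\mathcal S\subseteq\{1,\dots,n\}$ and an independent uniform sign $\theta$. On $\R$, let
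\[
f_i(x)=\frac L2x^2+4\theta\sqrt\epsilon\,\frac nk\,\mathbf 1_{i\in\mathcal S}\,x .
\]
The noise does not depend on $x$, and its variance is at most $16\epsilon n/k\le\sigma^2$. The gap is $8\epsilon/L\le\Delta$.

Run the algorithm as if every component were $Lx^2/2$. If $N\le N_0/34$, this run avoids $\mathcal S$ with probability at least $1/2$. It then coincides with the true run, and its output is independent of $\theta$. Since $f'(x)=Lx+4\theta\sqrt\epsilon$, we obtain $\E|f'(x)|^2\ge8\epsilon$. The same inequality holds for some fixed $(\mathcal S,\theta)$, which completes the proof.\qed

\begin{thebibliography}{99}\small
\bibitem[Arjevani et al.(2023)]{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem[Arora et al.(2023)]{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.
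\bibitem[Asi et al.(2021)]{asi} H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem[Bian et al.(2020)]{bian} F. Bian, J. Liang and X. Zhang. A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization. arXiv:2012.07401, 2020.
\bibitem[Carmon et al.(2020)]{carmon} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem[Fang et al.(2018)]{fang} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem[Giles(2008)]{giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 2008.
\bibitem[Heinrich and Sindambiwe(1999)]{heinrich} S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. \emph{J. Complexity}, 15, 1999.
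\bibitem[Huang and Chen(2018)]{hc} F. Huang and S. Chen. Mini-batch stochastic ADMMs for nonconvex nonsmooth optimization. arXiv:1802.03284, 2018.
\bibitem[Huang et al.(2016)]{hcl} F. Huang, S. Chen and Z. Lu. Stochastic alternating direction method of multipliers with variance reduction for nonconvex optimization. arXiv:1610.02758, 2016.
\bibitem[Huang et al.(2019)]{hch} F. Huang, S. Chen and H. Huang. Faster stochastic alternating direction method of multipliers for nonconvex optimization. \emph{ICML}, 2019.
\bibitem[Lan(2016)]{lan} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 159, 2016.
\bibitem[Li and Pong(2015)]{lipong} G. Li and T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. \emph{SIAM J. Optim.}, 25, 2015.
\bibitem[Li et al.(2021)]{page} Z. Li, H. Bao, X. Zhang and P. Richt\'arik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. \emph{ICML}, 2021.
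\bibitem[Nguyen et al.(2017)]{nguyen} L. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v{c}. SARAH: a novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem[Peng et al.(2026)]{peng} Y. Peng, Z. Tang and W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem[Tyurin et al.(2022)]{tyurin} A. Tyurin, L. Sun, K. Burlachenko and P. Richt\'arik. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. arXiv:2206.02275, 2022.
\bibitem[Zeng et al.(2024)]{zeng} Y. Zeng, J. Bai, S. Wang and Z. Wang. A unified inexact stochastic ADMM for composite nonconvex and nonsmooth optimization. arXiv:2403.02015, 2024.
\bibitem[Zheng and Kwok(2016)]{zheng} S. Zheng and J. Kwok. Stochastic variance-reduced ADMM. arXiv preprint, 2016.
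\bibitem[Zhou et al.(2018)]{snvrg} D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{NeurIPS}, 2018.
\end{thebibliography}
\end{document}
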